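# Silent White Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which white noises the alignment detector of Desolneux, Moisan and Morel keeps its guarantee on false alarms. The grey levels are independent with a common non-degenerate law. Directions are computed on disjoint $2\times2$ windows, a null gradient receives a random direction, and the precision satisfies $0<p<1/2$. We show that either the binomial model is exact, or a positive proportion of all segments is meaningful in large images with probability tending to one. The model is exact for some non-Gaussian noise if and only if $p$ is rational. Our main result is that it is exact for no bounded noise, unless $p=1/4$, where it is exact for every noise.

**Keywords:** alignment, Helmholtz principle, white noise, false alarms, quasi-analytic functions

## 1. Introduction

Detection methods built on the Helmholtz principle promise that nothing will be found in noise. In the theory of meaningful alignments (see Desolneux et al., 2000), the promise is that fewer than $\varepsilon$ segments are $\varepsilon$-meaningful on average. It is proved for a field of uniformly distributed directions. An image, however, is made of grey levels, and independent grey levels need not give uniform directions.

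The closest work on this point is that of Desolneux, Ladjal, Moisan and Morel (2002). They study the bias which quantization causes in the directions, and the statement that only Gaussian noise keeps the directions isotropic is theirs. One might conclude that only Gaussian noise is safe for the detector. But the detector works at a finite precision $p$, usually $1/16$, and isotropy may be more than it needs. This leads to a question which we have not found in the literature: *at a given precision, for which laws of the grey levels is the promise kept?*

**Definition 1** (silent noise). A white noise is *silent at precision $p$* if, for every image size and every $\varepsilon>0$, the expected number of $\varepsilon$-meaningful segments is at most $\varepsilon$.

With the conventions of Section 2, and for $0<p<1/2$, we obtain the following answer for non-constant white noises.

| Precision | Non-Gaussian silent noises | Bounded silent noises |
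|---|---|---|
| $p=1/4$ | all | all |
| $p$ rational, $p\ne1/4$ | infinitely many | none |
| $p$ irrational | none | none |

The middle line contains the precision used in practice and is the contribution of this paper. The first line is a simple symmetry, and the last reduces to the characterization by isotropy. A noise which is not silent fails by a wide margin: in an $N\times N$ image, it has of the order of $N^4$ meaningful segments as $N\to\infty$.

Silence turns out to mean that the *angle* of the gradient has a law invariant under one particular rotation. Suppose that the law of a whole *vector* with independent components is invariant under a rotation whose angle is not a multiple of $\pi/2$. Then the vector is Gaussian, by the Darmois–Skitovich theorem (see Kagan et al., 1973). The angle alone says much less. Laha (1958) found two independent non-Gaussian variables with the same law whose angle is uniform. What images add is that the components of a gradient are *differences* of independent grey levels, so that their characteristic function is nonnegative. Both of our impossibility proofs rest on this fact.

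*Example and Discussion.* Take grey levels uniform in $[0,1]$ and $p=1/16$. The law of the direction is explicit (see Desolneux et al., 2002). A point is aligned with the horizontal with probability
$$\frac14-\frac t3+\frac{t^2}{12}\approx0.0645,\qquad t=\tan\frac{3\pi}{16},$$
instead of $0.0625$. So small an excess only shows on segments with millions of points, but it does show in the end. One could hope to cancel it by reshaping the histogram. We shall prove that no histogram with bounded support does so.

Section 2 fixes the model and gives the criterion for silence. Section 3 constructs the non-Gaussian silent noises. Section 4 treats bounded noises, using a lemma on singular laws which is proved in the Appendix.

## 2. A Criterion for Silence

### 2.1. The Direction of the Level Lines in a White Noise

A *white noise* is a family $u(i,j)$, $(i,j)\in\mathbb Z^2$, of independent real random variables with a common law $\mu$ which is not a point mass. It is *bounded* if $\mu$ has compact support. On the $2\times2$ window at $(i,j)$, set
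$$Y=u(i+1,j+1)-u(i,j),\qquad Y'=u(i+1,j)-u(i,j+1).$$
These variables are independent and symmetric, with the same characteristic function
$$\varphi=|\hat\mu|^2\ge0 .$$
The direction used by Desolneux et al. (2000) is that of the vector $(Y'-Y,\,Y'+Y)$. It equals $\Theta+\pi/4$, where $\Theta$ is the polar angle of $(Y',Y)$.

If $Y=Y'=0$, we draw the direction uniformly, independently of everything else. This convention plays no role when $\mu$ has no atoms. We write $\nu$ for the law of the direction.

### 2.2. Meaningful Segments

A segment of an $N\times N$ image is an ordered pair $(A,B)$ of distinct pixels. It is sampled at $l\ge|AB|/3$ fixed points whose windows are pairwise disjoint. A spacing of two pixels in the sup norm achieves this.

Let $\theta$ be the direction of the segment. A point is *aligned* if its direction lies in the arc $(\theta-\pi p,\theta+\pi p]$. A segment with $k$ aligned points is *$\varepsilon$-meaningful* if
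$$NF(k,l)=N^4\sum_{i\ge k}\binom li p^i(1-p)^{l-i}\le\varepsilon .$$

### 2.3. The Two Possible Behaviours

**Theorem 1** (criterion for silence). *Let $0<p<1/2$.*

1. *If $\nu$ is invariant under the rotation by $2\pi p$, then the number of aligned points of every segment is binomial with parameters $(l,p)$, and the noise is silent.*
2. *Otherwise there is $c>0$ such that, for each $\varepsilon>0$, at least $cN^4$ segments are $\varepsilon$-meaningful with probability tending to $1$ as $N\to\infty$.*

*Proof.* The number $k$ of aligned points is binomial with parameters $l$ and
$$p_\mu(\theta)=\nu\big((\theta-\pi p,\theta+\pi p]\big).$$
The function $p_\mu$ is right-continuous and has mean $p$ over the circle. For small $\delta>0$,
$$p_\mu(\theta+\delta)-p_\mu(\theta)=\nu(I+2\pi p)-\nu(I),\qquad I=(\theta-\pi p,\theta-\pi p+\delta].$$
Thus $p_\mu\equiv p$ if and only if $\nu$ is invariant. In that case each of the fewer than $N^4$ segments is $\varepsilon$-meaningful with probability at most $\varepsilon/N^4$.

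Otherwise $p_\mu\ge p+2\eta$ on some arc, with $\eta>0$. For large $N$, at least $cN^4$ segments have their direction in this arc and length at least $N/8$, hence $l\ge N/24$. By the inequality of Hoeffding (1963), each of them has $k\ge(p+\eta)l$, except with probability at most $e^{-2\eta^2l}$. The same inequality then gives $NF(k,l)\le N^4e^{-2\eta^2l}$. Since $N^4e^{-\eta^2N/12}\to0$, a union bound ends the proof. ∎

The law of $(Y',Y)$ is always invariant under a quarter turn, and under all rotations if $\mu$ is Gaussian.

**Corollary 1.** *Every white noise is silent at precision $1/4$. Gaussian white noise is silent at every precision.*

## 3. Non-Gaussian Silent Noises

**Theorem 2.** *Let $0<p<1/2$. There is a non-Gaussian white noise which is silent at precision $p$ if and only if $p$ is rational.*

We use the Mellin transform $M(s)=E|Y|^s$, the classical tool for the law of a quotient (see Kotlarski, 1960). Wherever the expectations converge,
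$$E|\tan\Theta|^s=M(s)M(-s).$$
For a uniform angle this equals $1/\cos(\pi s/2)$ on the strip $|\operatorname{Re}s|<1$.

### 3.1. Rational Precisions

**Proposition 1** (a single harmonic). *Let $d\ge2$ be even. For every small enough $t>0$, there is a positive polynomial $H$ of degree $d$ such that $H(x)e^{-x^2/2}/\sqrt{2\pi}$ is a probability density, and such that in the corresponding white noise the direction has density*
$$\frac{1+t\cos4d\theta}{2\pi}.\tag{1}$$

If $p$ is rational, choose an even $d$ such that $4dp$ is an integer. By Theorem 1, these noises are silent at precision $p$. For $p=1/16$ one can take $d=4$.

*Proof.* We use the following remark twice. Let $S_\lambda$ be real even polynomials of degree $2d$ with $S_\lambda(0)=1$. Assume that, as $\lambda\to\infty$, they converge coefficientwise to a polynomial of degree $2d$ with no real or purely imaginary root. For large $\lambda$, put $S_\lambda^+(z)=\prod(1-z/z_j)$, the product running over the roots with positive real part. Then $S_\lambda^+$ is real,
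$$S_\lambda(z)=S_\lambda^+(z)S_\lambda^+(-z),$$
and $S_\lambda^+$ converges to a polynomial of degree $d$ which is positive on $\mathbb R$.

*The target.* Since $\cos4\theta=1-8(\sin\theta\cos\theta)^2$, the function $\cos4d\theta$ is a polynomial of degree $d$ in $(\sin\theta\cos\theta)^2$, with positive leading coefficient. Euler's Beta integral gives
$$\frac2\pi\int_0^{\pi/2}\tan^s\theta\,(\sin\theta\cos\theta)^{2j}\,d\theta=\frac{\prod_{i=0}^{j-1}\big((2i+1)^2-s^2\big)}{4^j\,(2j)!\,\cos(\pi s/2)} .$$
An angle $\theta$ with density (1) therefore satisfies
$$E|\tan\theta|^s=\frac{1+tq(s)}{\cos(\pi s/2)},\tag{2}$$
where $q$ is a real even polynomial of degree $2d$, with $q(0)=0$ and leading coefficient $b>0$. Write $t=1/(b\lambda^{2d})$.

*First factorization.* We have $1+tq(\lambda s)\to1+s^{2d}$. As $d$ is even, the limit has no real or purely imaginary root. By the remark,
$$1+tq(s)=B(s)B(-s),$$
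where $B(0)=1$ and $B(\lambda s)$ tends to a polynomial $\beta(s)$ of degree $d$, positive on $\mathbb R$. Define a polynomial $P$ by
$$B\Big(\xi\frac d{d\xi}\Big)e^{-\xi^2}=P(\xi^2)e^{-\xi^2}.$$
The function $e^{\xi^2}(\xi\,d/d\xi)^je^{-\xi^2}$ is a polynomial in $\xi^2$ with leading term $(-2\xi^2)^j$. It vanishes at $0$ if $j\ge1$. Hence $P(0)=1$ and $P(\lambda w)\to\beta(-2w)$.

*Second factorization.* We have $P(-\lambda z^2)\to\beta(2z^2)$, and the remark applies again. It gives
$$P(-z^2)=A(z)A(-z),$$
where $A(z)=\sum a_jz^j$ is real, $a_0=1$, and $A(\sqrt\lambda z)$ tends to a polynomial $\alpha(z)$ of degree $d$, positive on $\mathbb R$.

Set $H=\sum a_j\mathrm{He}_j$, where the $\mathrm{He}_j$ are the monic Hermite polynomials for the weight $e^{-x^2/2}$. Then $H(\sqrt\lambda x)\to\alpha(x)$ coefficientwise, so $H>0$ for large $\lambda$. The function $H(x)e^{-x^2/2}/\sqrt{2\pi}$ has Fourier transform $A(i\xi)e^{-\xi^2/2}$. It is thus the density of a probability law $\mu$, for which $\varphi(\xi)=P(\xi^2)e^{-\xi^2}$.

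*Verification.* Under the Fourier transform, $\xi\,d/d\xi$ corresponds to the operator $Lg=-(xg)'$. Hence $Y$ has density $B(L)\gamma$, where $\gamma$ is the $\mathcal N(0,2)$ density. Integration by parts gives $\int|x|^sLg=s\int|x|^sg$, so that
$$M(s)=B(s)\int|x|^s\gamma(x)\,dx .$$
Therefore $M(s)M(-s)$ equals the right side of (2), and this determines the law of $|\tan\Theta|$. By the symmetry of $Y$ and $Y'$, the angle $\Theta$ has density (1). So does $\Theta+\pi/4$, because $d$ is even. ∎

For instance, the density
$$\frac{1+2(x+\sqrt7)^2}{17\sqrt{2\pi}}\,e^{-x^2/2}$$
gives $Y/\sqrt2$ the density $(x^4-28x^2+314)e^{-x^2/2}/(289\sqrt{2\pi})$. An integration in polar coordinates shows that the direction has density $(1+3\cdot17^{-4}\cos8\theta)/2\pi$. This noise is anisotropic, yet silent at precision $1/8$.

### 3.2. Irrational Precisions

A law invariant under an irrational rotation is uniform. The other half of Theorem 2 is thus the characterization of Desolneux et al. (2002). We need it with no hypothesis on $\mu$ and none on the modulus of the gradient, so we prove it in that form.

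**Proposition 2** (uniform directions). *If $\nu$ is uniform, then $\mu$ is Gaussian.*

*Proof.* We have $P(Y=0)=0$, since otherwise $\nu$ would have atoms. The quotient $Y/Y'$ is Cauchy, that is,
$$E\,\varphi(t/|Y'|)=e^{-t}\qquad(t>0).$$
Multiply by $t^{s-1}$ and integrate. With $V(s)=\int_0^\infty\varphi(\xi)\xi^{s-1}d\xi$, we get
$$M(s)V(s)=\Gamma(s).\tag{3}$$
For real $s>0$ this follows from Tonelli's theorem, since $\varphi\ge0$. Both factors are positive, hence finite, and (3) extends to $\operatorname{Re}s>0$.

We also have $M(s)M(-s)=1/\cos(\pi s/2)$ for $|\operatorname{Re}s|<1$. So $M$ is holomorphic and has no zero in $\operatorname{Re}s>-1$. Let
$$M_0(s)=2^{s/2}\,\Gamma\Big(\frac{s+1}2\Big)\Big/\sqrt\pi$$
be the transform of the standard normal law. Then $B=M/M_0$ satisfies $B(s)B(-s)=1$ on the strip, and extends by this relation to an entire function without zeros.

Let $\sigma=\operatorname{Re}s\ge1/2$. Both $M(\sigma)$ and $V(\sigma)$ are at least $c^\sigma$ for some $c>0$. By (3), both are at most $c^{-\sigma}\Gamma(\sigma)$. Since
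$$|\Gamma(s)|/V(\sigma)\le|M(s)|\le M(\sigma),$$
Stirling's formula gives $\big|\ln|B(s)|\big|\le C(1+|s|)^{3/2}$. The same bound holds for $\sigma\le-1/2$ by symmetry. For $|\sigma|\le1/2$, the function $M$ is bounded, so $\ln|B(s)|\le C(1+|s|)$.

By Hadamard's factorization theorem, $B(s)=e^{as}$, and $a$ is real because $B$ is real on $\mathbb R$. Thus $Y$ is Gaussian. By Cramér's theorem, the independent summands of a Gaussian variable are Gaussian, so $\mu$ is Gaussian. ∎

## 4. Bounded Noises

**Theorem 3** (bounded noises are not silent). *Let $0<p<1/2$ with $p\ne1/4$. With the conventions of Section 2, no bounded white noise is silent at precision $p$. Every such noise falls under case 2 of Theorem 1.*

The idea is the following. Near an axis, the law of $\Theta$ is no smoother than that of $Y$. Away from the axes it is a convolution, and has twice as many derivatives. A rotation which exchanges the two situations forces the regularity to double again and again. If we keep track of the constants, the density of $Y$ ends up too regular to have compact support.

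In all this section we assume, for a contradiction, that a bounded noise is silent at a precision $p\ne1/4$. We rescale it so that the essential supremum of $|Y|$ is $1$.

### 4.1. Existence of a Density

The rotations preserving $\nu$ form a closed group. It contains $\pi/2$ and $2\pi p\notin\frac\pi2\mathbb Z$. It is therefore the whole circle, or cyclic of order $4m$ with $m\ge2$. In both cases it contains an angle $\theta_0\in[\pi/6,\pi/4]$; in the second, take $\theta_0=\lfloor m/2\rfloor\pi/(2m)$.

Put $\kappa=\tan\theta_0$ and $a=\kappa+1/\kappa$. Then
$$\tfrac12\le\kappa\le1,\qquad a\le\tfrac52,\qquad a\sqrt\kappa\le2.\tag{4}$$
The last inequality holds because the convex function $(1+\kappa^2)^2-4\kappa$ is nonpositive at $1/2$ and at $1$.

**Lemma 1.** *The law of $Y$ has no atoms.*

*Proof.* Suppose that $\mu$ has atoms, and let
$$w(y)=P(Y=y)=\sum_x\mu\{x+y\}\,\mu\{x\}.$$
For $y\ne0$ we have $w(y)<w(0)$. Indeed, equality in the Cauchy–Schwarz inequality would make $x\mapsto\mu\{x\}$ periodic. Therefore
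$$P(\Theta=\theta_0)=\sum_{y>0}w(y)w(\kappa y)<w(0)P(Y>0)=P(\Theta=0),$$
which contradicts the invariance. So $\mu$ has no atoms, and neither has $Y$. ∎

Taking the tangents of $\Theta$ and $\Theta-\theta_0$, we obtain the equality in law
$$\frac Y{Y'}\ \overset{d}{=}\ \frac{Y-\kappa Y'}{Y'+\kappa Y}.\tag{5}$$

**Lemma 2.** *The function $\varphi$ is integrable.*

*Proof.* Let $Z=Y-\kappa Y'$ and $T>0$. Since $|Y'+\kappa Y|\le2$, relation (5) gives
$$P\big(|Y'|\ge\tfrac12\big)\,P\big(|Y|\le\tfrac1{2T}\big)\le P\big(|Y/Y'|\le\tfrac1T\big)\le P\big(|Z|\le\tfrac2T\big).$$
With $S(x)=(\sin x/x)^2$, we have
$$P\big(|Y|\le\tfrac1{2T}\big)\ge E\big(1-2T|Y|\big)_+=\frac1{4\pi T}\int S\Big(\frac\xi{4T}\Big)\varphi(\xi)\,d\xi$$
and
$$S(1)\,P\big(|Z|\le\tfrac2T\big)\le E\,S\Big(\frac{TZ}2\Big)=\frac1T\int\Big(1-\frac{|\xi|}T\Big)_+\varphi(\xi)\varphi(\kappa\xi)\,d\xi .$$
Using $\varphi\ge0$ and the Cauchy–Schwarz inequality, we get
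$$\int_{-T}^T\varphi\le C\int_{-T}^T\varphi^2\qquad\text{for all }T>0.$$
By Proposition 4 of the Appendix, this is impossible if $\int\varphi=\infty$. ∎

Thus $Y$ has a continuous even density $f$, which vanishes outside $(-1,1)$, and $\varphi$ tends to $0$ at infinity. The quotient $Y/Y'$ has the continuous density
$$h(x)=E\big[|Y|f(xY)\big]=\frac1{2\pi}E\Big[|Y|\int\cos(xY\xi)\,\varphi(\xi)\,d\xi\Big].\tag{6}$$
Set
$$F(v)=e^vf(e^v),\qquad\rho(u)=\int F(v+u)F(v)\,dv .$$
A change of variable gives $h(r)=2\rho(\ln r)/r$ for $r>0$. Hence (5) yields
$$h(x)=2\rho(\psi(x))\,\psi'(x)\quad\text{for }|x|<\kappa,\qquad\psi(x)=\ln\frac{\kappa+x}{1-\kappa x}.\tag{7}$$
The rest of the proof compares (6) and (7) at $x=0$.

### 4.2. Smoothness of the Density

**Lemma 3.** *For every $m\ge1$, we have $\int\xi^{2m}\varphi(\xi)\,d\xi<\infty$.*

*Proof.* Let $T\ge1$. Constants will not depend on $T$. Put
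$$\omega_i=\int\min\big(1,|\xi/T|^{2m}\big)\,\varphi(\xi)^i\,d\xi\quad(i=1,2),\qquad\Omega=\omega_2+T^{-2m}.$$
Write $f=f_0+f_1$ with $\hat f_1=\varphi\,\mathbf 1_{[-T,T]}$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Then $F=F_0+F_1$, where $F_i(v)=\chi(v)e^vf_i(e^v)$. The chain rule and Plancherel's theorem give
$$\|F_0\|_2^2\le C\|f_0\|_2^2\le C\Omega,\qquad\|F_1^{(m)}\|_2^2\le C\sum_{j\le m}\|f_1^{(j)}\|_2^2\le CT^{2m}\Omega .$$
It follows that
$$\int\min\big(1,|\tau/T|^{2m}\big)\,|\hat F(\tau)|^2\,d\tau\le C\Omega .$$

Now $\hat\rho=|\hat F|^2$. Cutting this transform at $|\tau|=T$, we write $\rho=\rho_0+\rho_1$ with
$$\|\rho_0\|_\infty\le C\Omega,\qquad\|\rho_1^{(j)}\|_\infty\le CT^{2m}\Omega\quad(0\le j\le2m).$$
By (7), we have $h=h_0+h_1$ on $[-1/4,1/4]$, with bounds of the same form. So the central difference of $h$ at $0$, of order $2m$ and step $\delta\le1/(4mT)$, is at most $C\Omega$ in modulus. By (6), this means that
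$$E\Big[|Y|\int\sin^{2m}\Big(\frac{\delta Y\xi}2\Big)\varphi(\xi)\,d\xi\Big]\le C\Omega .$$
Average over $\delta\in(0,1/(4mT))$ and keep only the event $|Y|\ge1/2$. The mean of $\sin^{2m}$ over $[0,t]$ is at least $c\min(1,t^{2m})$, so
$$\omega_1\le C_1\big(\omega_2+T^{-2m}\big).$$
Outside a fixed interval we have $C_1\varphi\le1/2$, whence $C_1\omega_2\le\omega_1/2+CT^{-2m}$. As $\omega_1$ is finite, $T^{2m}\omega_1$ is bounded. Letting $T\to\infty$ gives the result. ∎

### 4.3. Growth of the Derivatives

Let $\lambda_n$ be the $L^n$ norm of $|\xi|$ for the probability density $\varphi/(2\pi f(0))$. This sequence is nondecreasing. By Fourier inversion,
$$\|f^{(i)}\|_\infty\le f(0)\lambda_n^i\quad(i\le n),\qquad|f^{(2n)}(0)|=f(0)\lambda_{2n}^{2n}.\tag{8}$$
We need a better bound near the end of the support. Let $\eta=10^{-5}$ and
$$y_n=\max\{y:\ f(y)\ge\eta^{2n}f(0)\}.$$
The numbers $y_n$ lie in $(0,1)$ and increase to $1$.

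**Lemma 4.** *For $y\ge y_n$ and $0\le i\le n$, we have $|f^{(i)}(y)|\le100^{-n}f(0)\lambda_{2n}^i$.*

*Proof.* Let $\ell=2n\eta/\lambda_{2n}$ and
$$\Pi(t)=\sum_{i<2n}f^{(i)}(y)\frac{(\ell t)^i}{i!}.$$
For $0\le t\le1$, Taylor's formula gives
$$|\Pi(t)|\le f(0)\Big(\eta^{2n}+\frac{(\lambda_{2n}\ell)^{2n}}{(2n)!}\Big)\le2f(0)(e\eta)^{2n}.$$
By Bernstein's classical estimate, a polynomial of degree $m$ bounded by $1$ on $[0,1]$ is bounded by $(3+2\sqrt2)^m\le6^m$ on the ellipse $|z|+|z-1|\le3$. This ellipse contains the unit disc. By Cauchy's inequalities, the coefficients of $\Pi$ are therefore at most $f(0)(6e\eta)^{2n}$ in modulus.

For $i\le n$ we have $i!\,\ell^{-i}\le\lambda_{2n}^i\eta^{-n}$. It remains to note that $36e^2\eta\le1/100$. ∎

**Proposition 3** (doubling inequality). *For every $n\ge1$,*
$$\lambda_{2n}^{2n}\,E|Y|^{2n+1}\le3f(0)\Big[(2y_n\lambda_n+10n)^{2n}+\big(\tfrac14\lambda_{2n}+n\big)^{2n}\Big].\tag{9}$$

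*Proof. Derivatives of $F$.* We have
$$F^{(j)}(\ln y)=y\sum_{i\le j}c_{j,i}\,y^if^{(i)}(y)$$
with $c_{j,i}\ge0$. The polynomials $p_j(z)=\sum_ic_{j,i}z^i$ satisfy $p_0=1$ and, for $z\ge0$,
$$p_{j+1}=(1+z)p_j+zp_j'\le(z+j+1)\,p_j.$$
Hence, if $|f^{(i)}(y)|\le K\lambda^i$ for all $i\le n$, then
$$|F^{(j)}(\ln y)|\le Ky(\lambda y+n)^j\qquad(j\le n).\tag{10}$$

*Derivatives of $\rho$.* Let $j\le2n$, $j_1=\lceil j/2\rceil$ and $j_2=\lfloor j/2\rfloor$. Integrating by parts $j_2$ times gives
$$|\rho^{(j)}(\ln\kappa)|\le\int_0^1\big|F^{(j_1)}(\ln(\kappa y))\,F^{(j_2)}(\ln y)\big|\,\frac{dy}y .$$
Put
$$\Lambda_1=\sqrt\kappa\,(y_n\lambda_n+2n),\qquad\Lambda_2=\lambda_{2n}+2n.$$
For $y\le y_n$, the product in the integral is at most $f(0)^2y^2\Lambda_1^j$. This follows from (8) and (10), because $n\le2n\kappa$ and $\kappa^{j_1}\le\kappa^{j/2}$. For $y>y_n$ we apply Lemma 4 to the second factor, and the product is at most $100^{-n}f(0)^2y^2\Lambda_2^j$. Thus
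$$2|\rho^{(j)}(\ln\kappa)|\le f(0)^2\big(\Lambda_1^j+100^{-n}\Lambda_2^j\big).\tag{11}$$

*Derivatives of $h$.* By (7), $h^{(2n)}(0)$ is a linear combination of the numbers $2\rho^{(j)}(\ln\kappa)$, $j\le2n$. The weights are polynomials with nonnegative coefficients in $\psi'(0),\psi''(0),\dots$

Since $\kappa^i+\kappa^{-i}\le a^i$ for $i\ge1$, these derivatives of $\psi$ are bounded in modulus by those of $\Psi(x)=-\ln(1-ax)$. If we replace $\psi$ by $\Psi$ and $2\rho^{(j)}(\ln\kappa)$ by $\Lambda^j$, the combination becomes the derivative of order $2n$ at $0$ of
$$e^{\Lambda\Psi(x)}\Psi'(x)=a(1-ax)^{-\Lambda-1}.$$
This derivative is at most $a\,[a(\Lambda+2n)]^{2n}$. Therefore (11) gives
$$|h^{(2n)}(0)|\le af(0)^2\Big(\big[a(\Lambda_1+2n)\big]^{2n}+\big[\tfrac a{10}(\Lambda_2+2n)\big]^{2n}\Big).$$
By (4), the two brackets are at most $2y_n\lambda_n+10n$ and $\frac14\lambda_{2n}+n$. By (6) and (8), the left side equals $f(0)\lambda_{2n}^{2n}E|Y|^{2n+1}$. ∎

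### 4.4. Proof of Theorem 3

We recall the Denjoy–Carleman theorem (see Rudin, 1987, Chapter 19). If $(K_n)$ is logarithmically convex, and a nonzero smooth function $f$ with compact support satisfies $\|f^{(n)}\|_\infty\le K_n$ for all $n$, then $\sum K_n^{-1/n}<\infty$.

The moments $K_n=f(0)\lambda_n^n$ are logarithmically convex, so $\sum1/\lambda_n<\infty$. Set $b_j=2^{-j}\lambda_{2^j}$. By Cauchy's condensation test,
$$\sum_j\frac1{b_j}<\infty.\tag{12}$$
We shall deduce from (9) and (12) that $b_j=O(j)$, which contradicts (12).

Let $n=2^j$. We have $b_j\to\infty$ and $(E|Y|^{2n+1})^{1/(2n)}\to1$. So for large $j$, the second term on the right of (9) contributes at most half of the left side. We are left with
$$\big(E|Y|^{2n+1}\big)^{1/(2n)}\,b_{j+1}\le\big(6f(0)\big)^{1/(2n)}(y_nb_j+5).\tag{13}$$

Let $0\le r\le j$ and $n'=2^{j-r}$. Since $f$ is Lipschitz and $f(y_{n'})=\eta^{2n'}f(0)$, we have $P(Y\ge y_{n'})\ge c\,\eta^{4n'}$. Hence
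$$E|Y|^{2n+1}\ge c\,y_1\,y_{n'}^{2n}\,\eta^{4n'}.$$
Put $z_j=-\ln y_{2^j}$, a sequence which decreases to $0$. Taking logarithms in (13), we obtain for all large $j$ and all $0\le r\le j$
$$\ln b_{j+1}-\ln b_j\le(z_{j-r}-z_j)+C2^{-r}+\frac C{b_j},\tag{14}$$
where $C$ depends on neither $j$ nor $r$.

Take $J$ large and $r=\lceil2\log_2J\rceil$. We have
$$\sum_{j\ge J}(z_{j-r}-z_j)\le r\,z_{J-r}=o(\ln J).$$
The last two terms of (14) have a bounded sum over $J\le j<J^2$, by (12) and the choice of $r$. So there is $J_0\ge2$ such that
$$\ln b_i\le\ln b_J+\tfrac12\ln J\qquad\text{whenever }J_0\le J\le i\le J^2 .$$
We iterate this along $J_s=J_0^{2^s}$. For $J_s\le i\le J_{s+1}$,
$$\ln b_i\le\ln b_{J_0}+\tfrac12(\ln J_0+\dots+\ln J_s)\le\ln b_{J_0}+\ln i .$$
Thus $b_i=O(i)$, and the theorem is proved. ∎

*Remark* (null gradients). One may prefer to count points with a null gradient as not aligned. Theorem 3 is then unchanged for laws without atoms. It no longer covers all laws with atoms: a noise whose gradient vanishes with probability at least $1-p$ is then silent for a trivial reason.

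## 5. Conclusion

At a finite precision, the absence of false alignments is a weaker requirement than isotropy, and at $p=1/16$ infinitely many non-Gaussian noises meet it exactly. No bounded noise does. In particular, clipping a Gaussian noise or equalizing its histogram makes false alignments appear in large enough images. For bounded grey levels, the only safe precision below $1/2$ is $1/4$, where the symmetry of the grid is enough.

These results are asymptotic and do not contradict experiments on images of ordinary size. No image size can serve for all bounded laws, since a Gaussian law truncated far enough imitates the Gaussian on any given image. We have not described all silent noises at a rational precision, nor treated gradients computed on larger windows.

## A. Appendix

The following fact was used in Lemma 2. It is immediate when $\varphi$ tends to $0$ at infinity, so it is only needed for grey levels without a density. The argument is modelled on Weil's converse to Haar's theorem, where an invariant measure forces local compactness.

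**Proposition 4.** *Let $\sigma$ be a probability law on $\mathbb R$ without atoms, whose characteristic function $\varphi$ is nonnegative. If $\Phi(T)=\int_{-T}^T\varphi$ tends to infinity, then $\int_{-T}^T\varphi^2=o(\Phi(T))$.*

We use Weil's lemma (see Hewitt and Ross, 1963, Theorem 9.1): a continuous homomorphism from $\mathbb R$ into a locally compact group is either a topological isomorphism onto its image, or has a relatively compact image.

*Proof.* Suppose that $\int_{-T}^T\varphi^2\ge2c\,\Phi(T)$ along a sequence $T\to\infty$, with $c>0$.

*An invariant measure.* The closed unit ball of $L^2(\sigma)$ is compact and metrizable in the weak topology. Let $X$ be this ball with $0$ removed. Let $U_\xi$ be the multiplication by $e^{i\xi y}$, and $e_\xi=U_\xi1$. The $e_\xi$ span a dense subspace, and $\langle e_\xi,e_\zeta\rangle=\varphi(\xi-\zeta)$.

Let $m_T$ be the image of the measure $d\xi/\Phi(T)$ on $[-T,T]$ under $\xi\mapsto e_\xi$. Then
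$$\int|\langle g,e_\zeta\rangle|\,dm_T(g)\le1+\frac{|\zeta|}{\Phi(T)}.$$
The open sets $\{g:|\langle g,e_\zeta\rangle|>t\}$, with $\zeta\in\mathbb R$ and $t>0$, cover $X$. So the $m_T$ are uniformly bounded on each compact subset of $X$. Along a subsequence, they converge vaguely to a Radon measure $m$ on $X$, which has the following properties.

1. It is nonzero. Indeed $\varphi^2\le c\varphi+\mathbf 1_{\{\varphi\ge c\}}$, so the compact set $\{|\langle g,1\rangle|\ge c\}$ has $m_T$-measure at least $c$.
2. It satisfies $\int|\langle g,1\rangle|\,dm(g)\le1$.
3. It is invariant under each $U_\xi$, which changes $m_T$ by at most $2|\xi|/\Phi(T)$ in total variation.
4. For $g$ in its support, the measure $g\sigma$ is singular. Indeed, since $\Phi(T)\to\infty$, such a $g$ is a weak limit of functions $e_\xi$ with $|\xi|\to\infty$. By the Riemann–Lebesgue lemma, it vanishes almost everywhere for the absolutely continuous part of $\sigma$.

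*A locally compact group.* From now on, balls $B(g,r)$ are open norm balls intersected with $X$. They are Borel sets. By separability, there is $g_0\in X$ such that every ball centred at $g_0$ has positive measure. Choose $r>0$ with $m(B(g_0,2r))<\infty$.

For fixed $s<r$, the balls $B(U_\xi g_0,s)$ all have the same positive measure. Those whose centre lies in $B(g_0,r)$ are contained in $B(g_0,2r)$, so only finitely many of them can be pairwise disjoint.

Consider $d(\xi,\zeta)=\|U_\xi g_0-U_\zeta g_0\|$. It is a translation invariant metric on $\mathbb R$, since $\sigma$ has no atoms. We have just shown that its balls of radius $r$ are totally bounded. The completion $G$ of $(\mathbb R,d)$ is therefore a locally compact group, into which $\mathbb R$ maps continuously with dense image.

The group $G$ is not compact. Otherwise $\xi\mapsto\langle U_\xi g_0,g_0\rangle$ would be a nonzero almost periodic function, and its squared modulus would have a positive mean. But this function is the Fourier transform of the atomless measure $|g_0|^2\sigma$, so that mean is zero by Wiener's theorem. By Weil's lemma, there is thus $s>0$ such that $d(\xi,0)\ge2s$ whenever $|\xi|\ge1$.

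*The contradiction.* Let $W=B(g_0,s)$. For each $t$, the sets $U_{t+j}W$, $j\in\mathbb Z$, are disjoint. By properties 2 and 3,
$$\int_W\int_{\mathbb R}|\langle U_\xi g,1\rangle|\,d\xi\,dm(g)=\int_0^1\sum_{j\in\mathbb Z}\int_{U_{t+j}W}|\langle g,1\rangle|\,dm(g)\,dt\le1 .$$
As $m(W)>0$, there is $g$ in the support of $m$ such that $g\sigma$ has an integrable Fourier transform. This measure is absolutely continuous, and it is singular by property 4. So $g=0$, which does not belong to $X$. ∎
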